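\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{remark}{\textbf{Remark}}

\renewcommand{\Pr}[1]{\operatorname{\mathbf{Pr}}\left[#1\right]}
\newcommand{\Ex}[1]{\operatorname{\mathbf{E}}\left[#1\right]}

\title{A Short Proof of the Power of Two Choices\\ in Distributed Cache Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ caching servers on a square grid or torus, each storing $n^{\alpha}$ random files from a library of $n$ equally popular files. Each of $n$ random requests goes to the less loaded of two distinct random servers that hold its file and lie within distance $r=n^{\beta}$. For $0<\alpha,\beta<1/2$ with $\alpha$ constant and $\alpha+2\beta\ge 1+2\log\log n/\log n$, a theorem of Jafari Siavoshani, Pourmiri and Shariatpanahi states that, with high probability, the maximum load is $\Theta(\log\log n)$ and the communication cost is $\Theta(r)$. Its proof rests on an extension of the witness tree analysis of balanced allocation on graphs.

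We give a short, self-contained proof. For the upper bound we read the requests backwards and track the set of servers that can influence a given server. A potential function bounds the load by the logarithm of the size of this set, plus the number of requests that fall inside it. No trees or subgraphs are counted. Under the same assumptions, the proof determines the maximum load to be $\log_2\log n$ up to an additive constant.
\end{abstract}

\centerline{\textbf{Keywords}}
Power of Two Choices, Cache Networks, Load Balancing, Balanced Allocation on Graphs, Potential Functions.

\section{Introduction}\label{sec:intro}

\subsection{Problem Motivation}
A server in a cache network can answer a request only if it stores the file, and can answer it cheaply only if it is close to the user. Both restrictions interfere with randomized load balancing. When each of $n$ balls joins the less loaded of two independent uniform bins out of $n$, the maximum load is $\log_2\log n+O(1)$ \cite{ABKU}. In a cache network the two choices must share a file and be near each other, so they are far from independent.

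Jafari Siavoshani, Pourmiri and Shariatpanahi \cite[Theorem~4]{JPS} (see also \cite{PJS}) found a range of cache sizes and distances in which the doubly logarithmic load survives. They build a configuration graph on the servers, show that it is almost regular, and bound the probability of each edge. The allocation process itself is then handled by a version of a theorem of Kenthapadi and Panigrahy \cite{KP} for non-uniform edges, whose proof is omitted \cite[Remark~4]{JPS}. The upper bound in \cite{KP} comes from counting witness trees, and the lower bound from a theorem of V\"ocking \cite{Voc}. Our aim is to replace this whole chain by a short direct argument.

\subsection{Problem Setting and Our Contributions}
We keep the setting of \cite{JPS}. There are $n$ servers on a grid or torus, $n$ requests, and $K=n$ equally popular files. The cache size is $M=n^\alpha$ and the search radius is $r=n^\beta$, where $0<\alpha,\beta<1/2$, the exponent $\alpha$ is constant, and $Mr^2\ge n\log^2 n$. We show that with probability $1-O(1/n)$ the maximum load is within a constant of $\log_2\log n$ and the communication cost is $\Theta(r)$.

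The load analysis uses only two facts about the network: a given server is chosen with probability $\Theta(1/n)$, and a given ordered pair with probability at most $n^{-1-\alpha}$.

The main step is the upper bound. Start from a server $u$, read the requests from last to first, and collect both choices of every request that touches a server already collected. Suppose that $N$ servers are collected, and that $R$ requests find both their choices already collected. We prove the deterministic inequality
\[
\text{load of } u\ \le\ \log_2 N+R .
\]
The collection grows at a rate at most proportional to its size, so one moment estimate gives $N=O(\log n)$. So small a set rarely contains both choices of a request, which gives $R=O(1)$. The matching lower bound is one induction using a Chernoff bound.

We use no theorem on balanced allocations. The two elementary tail bounds that we need are proved in the appendix.

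\subsection{Related Work}
The closest earlier arguments fall into three groups.

\emph{Witness trees} are the usual tool for correlated choices. Kenthapadi and Panigrahy \cite{KP} count tree shapes, their embeddings, the balls on their edges and extra balls at their nodes, and then count again allowing edges that close cycles. Greenhill, Mans and Pourmiri \cite{GMP} extend the method to changing graphs and hypergraphs. Their balancedness and pair visibility conditions play the role of the two facts above. Bansal et al.\ \cite{BPSS} use witness trees for a modified algorithm on irregular graphs.

\emph{Component arguments} go back to Karp, Luby and Meyer auf der Heide \cite{KLM}, and give the familiar classroom proof of the $O(\log\log n)$ bound for uniform choices \cite{Gup}. One counts subgraphs to show that the graph of chosen pairs has small, sparse components. The components are small only if there are few balls, so the balls are split into batches and a constant factor is lost. Our inequality expresses the same doubling principle as the deterministic part of these proofs; compare Dahlgaard et al.\ \cite[Lemma~3 and Observation~4.1]{DKRT}. Applying it to a set that respects the order of arrival removes both the counting and the batches.

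\emph{Backward exploration} is also known. It appears as the influence process of Bramson, Lu and Prabhakar \cite{BLP}, who use it to prove asymptotic independence of queues. It also appears as the query tree of Nguyen and Onak \cite{NO}, for which Mansour et al.\ \cite{MRVX} prove a logarithmic size bound in order to simulate allocations locally. Exponential potentials summed over all bins are standard as well \cite{PTW}. The step we have not seen elsewhere is to sum the potential over the explored set, which turns a bound on its size directly into a bound on the load.

Our lower bound adapts the shrinking time blocks of Azar et al.\ \cite{ABKU}. We measure the loaded servers as seen from each individual server, in the spirit of the local occupancy measures of \cite{BMW}.

Section~\ref{sec:setting} fixes the notation and the model. Section~\ref{sec:main} states and proves the theorem, and Section~\ref{sec:discussion} comments on the scope of the method.

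\section{Notation and Problem Setting}\label{sec:setting}

\subsection{Notation}
Throughout, $n$ is sufficiently large and $\log$ is the natural logarithm. Let $V$ be the node set of the $\sqrt n\times\sqrt n$ grid or torus, and let $B_r(u)$ be the set of nodes at most $r$ hops from $u$. In both topologies,
\begin{equation}\label{eq:ball}
r^2/4\le |B_r(u)|\le 5r^2\qquad (1\le r\le\sqrt n).
\end{equation}
Indeed, the ball contains a square with $\lfloor r/2\rfloor+1$ nodes per side and has at most $2r^2+2r+1$ nodes. For a distribution $p$ on $V\times V$ and a set $H\subseteq V$, we write $p(u,H)=\sum_{v\in H}p(u,v)$.

\subsection{Problem Setting}
Each node is a server. In the \emph{placement} phase, the servers independently fill their caches by $M$ uniform draws, with replacement, from files $1,\dots,K$. In the \emph{delivery} phase, $n$ independent requests arrive one at a time. A request is a uniformly random pair $(w,j)$ consisting of an origin $w\in V$ and a file $j$. The servers eligible for it form the set
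\[
S(w,j)=\{u\in B_r(w): u \text{ stores file } j\}.
\]
Let $\ell_t(u)$ be the number of requests among the first $t$ that are assigned to $u$.

\begin{definition}[Maximum Load and Communication Cost]
The maximum load is $L=\max_u\ell_n(u)$. The communication cost $C$ is the distance from the origin to the assigned server, averaged over the $n$ requests.
\end{definition}

\section{Proximity-Aware Two Choices Strategy}\label{sec:main}

The following rule is Strategy~II of \cite{JPS}.

\begin{definition}[Proximity-Aware Two Choices Strategy]
A request $(w,j)$ draws a uniformly random ordered pair of distinct servers from $S(w,j)$, called its first and second \emph{candidates}. It is assigned to the candidate with the smaller load, and to the first candidate if the loads are equal.
\end{definition}

\begin{remark}
The order of the pair is uniform, so this rule breaks ties by a fair coin. The candidates are distinct, as in the proof of \cite[Lemma~3]{JPS}. A request with fewer than two eligible servers may be treated arbitrarily, since Lemma~\ref{lem:placement} excludes this case.
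\end{remark}

We prove \cite[Theorem~4]{JPS} in the following sharper form.

\begin{thm}\label{thm:main}
Let $0<\alpha,\beta<1/2$, where $\alpha$ is constant and $\beta$ may depend on $n$. Let $K=n$, $M=\lceil n^\alpha\rceil$ and $r=n^\beta$, and assume that
\[
\alpha+2\beta\ge 1+2\log\log n/\log n .
\]
Then, under uniform popularity and with probability $1-O(1/n)$, the proximity-aware two choices strategy satisfies
\[
|L-\log_2\log n|=O(1)\quad\text{and}\quad C=\Theta(r).
\]
The implied constants depend only on $\alpha$.
\end{thm}

Once the placement is fixed, the candidate pairs are independent and have a common symmetric distribution $p$ on $V\times V$. We need only the following property of $p$.

\begin{definition}[Spread Property]
Given positive constants $a$, $A$ and $\alpha$, a symmetric distribution $p$ is \emph{spread} if, for all $u,v\in V$,
\[
\frac an\le p(u,V)\le \frac An
\quad\text{and}\quad
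p(u,v)\le n^{-1-\alpha}.
\]
\end{definition}

\begin{lemma}\label{lem:placement}
Under the assumptions of Theorem~\ref{thm:main}, there are constants $a,A,\delta>0$ such that, with probability $1-O(1/n)$ over the placement, every $S(w,j)$ has at least two members and
\begin{itemize}
\item[(a)] the distribution $p$ is spread;
\item[(b)] with probability at least $1/2$, both candidates of a request are more than $\delta r$ hops from its origin.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\lambda=Mr^2/n\ge\log^2 n$. Each $|S(w,j)|$ is binomial with mean
\[
|B_r(w)|\left(1-(1-1/n)^M\right)=\Theta(\lambda).
\]
By the Chernoff bound (Lemma~\ref{lem:chernoff}), all $n^2$ of these sets have size $\Theta(\lambda)$, except with probability $n^{-\omega(1)}$.

Next, list the $2M$ draws made by two given servers. Each draw repeats an earlier one with conditional probability at most $2M/n$. For $s=\lceil 3/(1-2\alpha)\rceil$, Lemma~\ref{lem:rare} bounds the probability of $s$ or more repeats by $(4M^2/n)^s=O(n^{-3})$. Hence, with probability $1-O(1/n)$, every server stores at least $M-s$ distinct files and no two servers share more than $s$.

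Fix a placement with these properties. A server $u$ is eligible for $\Theta(r^2M)$ of the $n^2$ possible requests, namely those with origin in $B_r(u)$ that ask for a file stored at $u$. For each of them it is the first candidate with probability $\Theta(1/\lambda)$. Two distinct servers $u,v$ are both eligible for $O(r^2)$ requests, and each of these draws $(u,v)$ with probability $\Theta(1/\lambda^2)$. Therefore
\begin{align*}
p(u,V)&=\Theta\left(\frac{r^2M}{n^2\lambda}\right)=\Theta\left(\frac1n\right),\\
p(u,v)&=O\left(\frac{r^2}{n^2\lambda^2}\right)=O\left(\frac{1}{nM\lambda}\right)\le n^{-1-\alpha},
\end{align*}
which proves (a).

For (b), repeat the first count with origins in $B_{\delta r}(u)$ only, and sum over $u$. By \eqref{eq:ball}, the first candidate is within $\delta r$ hops of the origin with probability $O(\delta^2)$, where the implied constant does not depend on $\delta$. The same holds for the second candidate, so a small enough constant $\delta$ works.
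\end{proof}

The caches and the geometry play no further part in the analysis of the load.

\begin{definition}[Influence Sets]
Fix a server $u$ and put $I_n=\{u\}$. For $t=n,\dots,1$, if request $t$ has a candidate in $I_t$, let $I_{t-1}$ be $I_t$ together with both its candidates. Otherwise let $I_{t-1}=I_t$. Request $t$ is \emph{internal} if both its candidates lie in $I_t$, and $R$ denotes the number of internal requests.
\end{definition}

\begin{example}
Let the requests form a knockout tournament on $2^k$ servers, in which the server that receives a request advances to the next round. The winner has load $k$, while $|I_0|=2^k$ and $R=0$. The next lemma holds with equality in this case.
\end{example}

\begin{lemma}\label{lem:potential}
For every sequence of candidate pairs,
\[
\ell_n(u)\le\log_2|I_0|+R .
\]
\end{lemma}

\begin{proof}
Consider the potential
\[
\Phi_t=\sum_{v\in I_t}2^{\ell_t(v)},
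\]
so that $\Phi_0=|I_0|$ and $\Phi_n=2^{\ell_n(u)}$. There are three cases for request $t$.
\begin{itemize}
\item No candidate is in $I_t$. Then $\Phi_t=\Phi_{t-1}$.
\item The candidates are $v\in I_t$ and $w\notin I_t$. From $t-1$ to $t$ the sum loses the term $2^{\ell_{t-1}(w)}$. It gains nothing unless $v$ receives the request. In that case it gains $2^{\ell_{t-1}(v)}$, and $\ell_{t-1}(v)\le\ell_{t-1}(w)$. Hence $\Phi_t\le\Phi_{t-1}$.
\item The request is internal. Then the set is unchanged and one term doubles, so $\Phi_t\le2\Phi_{t-1}$.
\end{itemize}
It follows that $\Phi_n\le 2^R\Phi_0$.
\end{proof}

\begin{lemma}[Upper Bound]\label{lem:upper}
If $p$ is spread, then $L\le\log_2\log n+O(1)$ with probability at least $1-2/n$.
\end{lemma}

\begin{proof}
Fix $u$ and reveal the requests from last to first. The set $I_t$ is determined by requests $t+1,\dots,n$, and request $t$ is independent of these.

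To bound $|I_0|$ we use a rising factorial moment, as is customary for the Yule process. Let $m=\lceil\log n\rceil$ and $f(x)=x(x+1)\cdots(x+m-1)$. If $|I_t|=x$, then request $t$ adds a server with probability at most $2Ax/n$. Doing so multiplies $f$ by $f(x+1)/f(x)=1+m/x$. The factors $x$ cancel, and so
\[
\Ex{f(|I_{t-1}|)}\le\left(1+\frac{2Am}{n}\right)\Ex{f(|I_t|)} .
\]
Since $x^m\le f(x)$ and $f(1)\le m^m$, we get $\Ex{|I_0|^m}\le(e^{2A}m)^m$. With $D=e^{2A+2}m$, Markov's inequality gives
\[
\Pr{|I_0|>D}\le e^{-2m}\le n^{-2}.
\]

Let $R'$ count the internal requests $t$ with $|I_t|\le D$. Given the later requests, request $t$ is counted with probability at most $D^2n^{-1-\alpha}$. By Lemma~\ref{lem:rare},
\[
\Pr{R'\ge\lceil3/\alpha\rceil}\le\left(D^2n^{-\alpha}\right)^{\lceil3/\alpha\rceil}\le n^{-2}.
\]
If $|I_0|\le D$, then $R=R'$. Thus Lemma~\ref{lem:potential} yields $\ell_n(u)\le\log_2D+3/\alpha$ with probability at least $1-2n^{-2}$. A union bound over $u$ completes the proof.
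\end{proof}

\begin{lemma}[Lower Bound]\label{lem:lower}
If $p$ is spread, then $L\ge\log_2\log n-O(1)$ with probability $1-n^{-\omega(1)}$.
\end{lemma}

\begin{proof}
Take consecutive blocks of requests, where block $k\ge1$ has length $n_k=\lfloor n/2^k\rfloor$. Let $H_0=V$. Let $H_k$ be the set of first candidates of those requests in block $k$ that have both candidates in $H_{k-1}$. Ties go to the first candidate, so by induction every server in $H_k$ has load at least $k$ after block $k$.

Put $\gamma_0=a\le1$ and $\gamma_k=\gamma_{k-1}^2/2^{k+3}$, that is,
\[
\gamma_k=2^{k+5}(a/32)^{2^k}.
\]
Let $h$ be the largest integer with $(a/32)^{2^h}\ge n^{-\alpha/2}$, so that $h=\log_2\log n-O(1)$. We show that, with the stated probability, for $k=0,\dots,h$,
\begin{equation}\label{eq:dense}
p(u,H_k)\ge\gamma_k/n\quad\text{for every } u\in V .
\end{equation}
This makes $H_h$ nonempty, and hence $L\ge h$.

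The case $k=0$ is part of the spread property. Condition on the blocks before $k$, and suppose that \eqref{eq:dense} holds for $k-1$. A request in block $k$ puts a given $v\in H_{k-1}$ into $H_k$ with probability $q_v=p(v,H_{k-1})\ge\gamma_{k-1}/n$. As $n_k\ge n/2^{k+1}$,
\[
\Pr{v\in H_k}\ge1-e^{-\gamma_{k-1}/2^{k+1}}\ge\gamma_{k-1}/2^{k+2}.
\]
For a fixed $u$, the variable $Z=n^{1+\alpha}p(u,H_k)$ is a sum of the indicators of these events with weights in $[0,1]$. Using \eqref{eq:dense} for $k-1$ once more,
\[
\Ex{Z}\ge n^\alpha\gamma_{k-1}^2/2^{k+2}=2n^\alpha\gamma_k\ge2n^{\alpha/2}.
\]
A request has only one first candidate, so for $T\subseteq H_{k-1}$,
\[
\Pr{T\cap H_k=\emptyset}=\Big(1-\sum_{v\in T}q_v\Big)^{n_k}\le\prod_{v\in T}(1-q_v)^{n_k}.
\]
Hence Lemma~\ref{lem:chernoff} applies, and $Z\ge n^\alpha\gamma_k$ except with probability $\exp(-n^{\alpha/2}/4)$. This is \eqref{eq:dense} for $u$. Summing the failure probabilities over $u$ and $k\le h$ proves the lemma.
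\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a placement as in Lemma~\ref{lem:placement}. By part (a) and Lemmas~\ref{lem:upper} and~\ref{lem:lower}, we have $|L-\log_2\log n|=O(1)$ with probability $1-O(1/n)$. No request travels more than $r$ hops. By part (b) and Lemma~\ref{lem:chernoff}, with probability $1-e^{-\Omega(n)}$ at least $n/4$ requests have both candidates more than $\delta r$ hops away. In that case $\delta r/4\le C\le r$.
\end{proof}

\section{Discussion and Concluding Remarks}\label{sec:discussion}

The two resources of the network have separate roles in the proof. The condition $Mr^2\ge n\log^2n$ makes all eligible sets comparable in size, so that every server is offered a comparable share of the requests. The cache size $n^\alpha$ makes each particular pair of servers unlikely, which keeps the number of internal requests bounded.

The upper bound also applies to less spread distributions. Suppose only that $p$ is symmetric, $p(u,V)\le A/n$ and $p(u,v)\le1/(n\Delta)$, where $\Delta\ge2D^2$ and $D=\Theta(\log n)$ is as in Lemma~\ref{lem:upper}. The same proof gives $\Pr{R'\ge s}\le(D^2/\Delta)^s$ for every positive integer $s$. Hence, with probability at least $1-2/n$,
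\[
L\le\log_2\log n+\frac{2\log n}{\log(\Delta/D^2)}+O(1).
\]
In particular, this proves the upper bound in the non-uniform version of the Kenthapadi--Panigrahy theorem stated as \cite[Theorem~5]{JPS}.

Like the original theorem, Theorem~\ref{thm:main} concerns uniform popularity and a single batch of $n$ requests. We make no claim about Zipf popularity or about the queueing model discussed in \cite{JPS}.

\begin{thebibliography}{99}

\bibitem{ABKU}
Y.~Azar, A.~Z. Broder, A.~R. Karlin, and E.~Upfal, ``Balanced allocations,'' \emph{SIAM J. Comput.}, vol.~29, no.~1, pp.~180--200, 1999.

\bibitem{JPS}
M.~Jafari Siavoshani, A.~Pourmiri, and S.~P. Shariatpanahi, ``Storage, communication, and load balancing trade-off in distributed cache networks,'' arXiv:1706.10209, 2017.

\bibitem{PJS}
A.~Pourmiri, M.~Jafari Siavoshani, and S.~P. Shariatpanahi, ``Proximity-aware balanced allocations in cache networks,'' in \emph{Proc. IPDPS}, 2017, arXiv:1610.05961.

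\bibitem{KP}
K.~Kenthapadi and R.~Panigrahy, ``Balanced allocation on graphs,'' in \emph{Proc. SODA}, 2006, pp.~434--443.

\bibitem{Voc}
B.~V\"ocking, ``How asymmetry helps load balancing,'' \emph{J. ACM}, vol.~50, no.~4, pp.~568--589, 2003.

\bibitem{GMP}
C.~Greenhill, B.~Mans, and A.~Pourmiri, ``Balanced allocation on hypergraphs,'' arXiv:2006.07588, 2020.

\bibitem{BPSS}
N.~Bansal, M.~Prabhu, S.~Singla, and S.~M. Sundaram, ``Online graph balancing and the power of two choices,'' arXiv:2604.04159, 2026.

\bibitem{KLM}
R.~M. Karp, M.~Luby, and F.~Meyer auf der Heide, ``Efficient PRAM simulation on a distributed memory machine,'' \emph{Algorithmica}, vol.~16, pp.~517--542, 1996.

\bibitem{Gup}
A.~Gupta, ``Power of two choices: A random graphs proof,'' lecture notes, New York University, 2025. \url{https://cs.nyu.edu/~anupamg/RA-f25/notes/lec4-two-choices-KLM.pdf}

\bibitem{DKRT}
S.~Dahlgaard, M.~B.~T. Knudsen, E.~Rotenberg, and M.~Thorup, ``The power of two choices with simple tabulation,'' arXiv:1407.6846, 2014.

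\bibitem{BLP}
M.~Bramson, Y.~Lu, and B.~Prabhakar, ``Asymptotic independence of queues under randomized load balancing,'' \emph{Queueing Syst.}, vol.~71, pp.~247--292, 2012.

\bibitem{NO}
H.~N. Nguyen and K.~Onak, ``Constant-time approximation algorithms via local improvements,'' in \emph{Proc. FOCS}, 2008.

\bibitem{MRVX}
Y.~Mansour, A.~Rubinstein, S.~Vardi, and N.~Xie, ``Converting online algorithms to local computation algorithms,'' arXiv:1205.1312, 2012.

\bibitem{PTW}
Y.~Peres, K.~Talwar, and U.~Wieder, ``Graphical balanced allocations and the $(1+\beta)$-choice process,'' \emph{Random Struct. Algorithms}, vol.~47, no.~4, pp.~760--775, 2015.

\bibitem{BMW}
A.~Budhiraja, D.~Mukherjee, and R.~Wu, ``Supermarket model on graphs,'' arXiv:1712.07607, 2017.

\bibitem{PS}
A.~Panconesi and A.~Srinivasan, ``Randomized distributed edge coloring via an extension of the Chernoff--Hoeffding bounds,'' \emph{SIAM J. Comput.}, vol.~26, no.~2, pp.~350--368, 1997.

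\end{thebibliography}

\appendices

\section{Some Tail Bounds}

Both bounds are standard; for the second, see \cite{PS}. Let $X_1,\dots,X_N$ be random variables with values in $\{0,1\}$.

\begin{lemma}\label{lem:rare}
Suppose that each $X_i$ equals $1$ with conditional probability at most $q$ given the preceding variables. Then $\Pr{\sum_iX_i\ge s}\le(Nq)^s$ for every positive integer $s$.
\end{lemma}

\begin{proof}
Any $s$ given variables all equal $1$ with probability at most $q^s$, and there are at most $N^s$ ways to choose them.
\end{proof}

\begin{lemma}[Chernoff Bounds]\label{lem:chernoff}
Let $Z=\sum_ic_iX_i$ with $c_i\in[0,1]$, and let $\mu=\Ex{Z}$. If
\[
\Pr{X_i=0\text{ for all }i\in T}\le\prod_{i\in T}\Pr{X_i=0}
\]
for every index set $T$, then $\Pr{Z\le\mu/2}\le e^{-\mu/8}$. If the $X_i$ are independent, then also $\Pr{Z\ge2\mu}\le e^{-\mu/8}$.
\end{lemma}

\begin{proof}
By convexity, $2^{-c_iX_i}\le(1-c_i/2)+(c_i/2)(1-X_i)$. Multiply over $i$ and expand. All coefficients are nonnegative, so the hypothesis gives
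\[
\Ex{2^{-Z}}\le\prod_i\left(1-c_i\Ex{X_i}/2\right)\le e^{-\mu/2}.
\]
In the independent case, $2^{c_iX_i}\le1+c_iX_i$ gives $\Ex{2^Z}\le e^\mu$. Markov's inequality bounds the two tails by $(2/e)^{\mu/2}$ and $(e/4)^\mu$, and both are at most $e^{-\mu/8}$.
\end{proof}

\end{document}
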